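# Sharp Generalization Bounds for Optimization Driven by Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhang, Liu and Gong model stochastic gradient descent by an equation driven by fractional Brownian motion, and bound its generalization gap through the Hausdorff dimension of the trajectory. Their bound assumes Ahlfors regularity and contains an unspecified constant. We prove a bound of the same form in which every constant is explicit. It holds with high probability along the whole trajectory of a run, for additive noise with arbitrary Hurst exponents, and needs no geometric assumption. The dependence of the trajectory on the $m$ training examples is paid for by a term $\kappa/m$ that involves neither the number of parameters nor the confidence level. For overparameterized models with isotropic noise that is not too weak, we prove matching lower bounds. They reveal a transition at Hurst exponent $1/2$, above which the worst-case gap depends polynomially on the Lipschitz constant of the drift.

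## 1 Introduction

Deep neural networks can fit random labels, yet they generalize when trained on real data [2]. Bounds that hold uniformly over a fixed hypothesis set have trouble explaining this [3]. It is therefore natural to restrict attention to the weights that the optimizer visits.

Existing bounds of this kind fall into three classes (see [10] for a survey). The first combines a fractal dimension of the trajectory with an information term that measures its dependence on the data [4]–[7]. This term is usually unknown and may be infinite. The second avoids it, either by taking a union over exponentially many training sets [8], or by assuming stability and paying the cube root of the stability parameter [9]. The third evaluates the information term for Langevin dynamics [6], and relies on the noise being white.

Tan et al. [1] observed that the noise of stochastic gradient descent (SGD) is correlated in time, and modeled it by fractional Brownian motion (FBM). Their main result [1, Theorems 2 and 3] states that, with probability at least $1-\tau$ and for some constant $c\ge1$, the generalization gap is at most

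$$
\frac{12\operatorname{diam}(\mathcal H)}{m}\sqrt{2D}\,\big(\hat\beta^{1/2}+\hat\beta^{-1/2}\big)+3\sqrt{\frac{\log(2/\tau)}{2m}},\qquad \hat\beta=\log\frac{cL\sqrt m}{\operatorname{diam}(\mathcal H)}. \tag{1}
$$

Here $D$ is the Hausdorff dimension of the driving FBM, $L$ is the Lipschitz constant of the loss, and $\mathcal H$ is a set of loss vectors. The bound is uniform over the union of the trajectories of all training sets. It assumes that this union is Ahlfors regular, that the data space is countable, and that each trajectory has dimension at most $D$. The critical issue is $c$, which is set to one in the experiments of [1]. We show that a bound of the form (1) on the union can require $c$ to be exponentially large in $m$.

We therefore work with the trajectory of the actual run. We bound its generalization gap by its own empirical Rademacher complexity plus explicit terms (Theorem 1). This gives the analogue of (1) with an explicit $c$ and without the three assumptions above (Theorem 2). For the discrete recursion we also allow a state-dependent diffusion (Theorem 3). Finally, we prove matching lower bounds (Theorem 4). Even for Brownian noise, our term $\kappa/m$ improves the terms $\kappa/\sqrt m$ and $\kappa^2/m$ of [6].

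Several ingredients come from earlier work. We use the supersample of Steinke and Zakynthinou [14] and a Rényi change of measure [17]. Reference dynamics that learn the sample from the past trajectory appear in Haghifam et al. [15]. Our reference uses the Widrow–Hoff rule, with the potential function familiar from [16]. Keeping two solutions close by feedback is the idea of asymptotic coupling [18]. The new step is Lemma 2, which combines these into a second-moment bound valid for every Hurst exponent.

Section 2 recalls the required notions. Section 3 presents the results, and Section 4 compares them with existing bounds. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $[0,T]$. Also, $\log_+=\max\{\log,0\}$.

### 2.1 Fractional Brownian Motion

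**Definition 1.** A scalar FBM with Hurst exponent $H\in(0,1)$ is a continuous centered Gaussian process $\Gamma$ with $\Gamma(0)=0$ and $\mathbb E(\Gamma(t)-\Gamma(u))^2=|t-u|^{2H}$.

For $H\le1/2$, increments over disjoint intervals have nonpositive covariance. For a step function $f$ with Fourier transform $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$, we have [19]

$$
\operatorname{Var}\int f\,d\Gamma=\frac{(2H)!\,\sin(\pi H)}{2\pi}\int_{\mathbb R}|\hat f(\omega)|^2|\omega|^{1-2H}d\omega, \tag{2}
$$

where $(2H)!$ is Euler's gamma function at $2H+1$. For $H>1/2$, the numerator is at least $2(1-H)$. In that case the variance also equals $H(2H-1)\iint f(t)f(u)|t-u|^{2H-2}dt\,du$, and this formula extends to continuous $f$ on $[0,T]$.

Throughout, $\Gamma_H$ is a $d$-dimensional FBM with independent coordinates and exponents $H_1\le\dots\le H_d$.

### 2.2 Fractal Dimension

Let $N_\epsilon(\mathcal V)$ be the least number of closed balls of radius $\epsilon$ that cover $\mathcal V$. The lower box-counting dimension $\liminf_{\epsilon\to0}\log N_\epsilon(\mathcal V)/\log(1/\epsilon)$ is at least the Hausdorff dimension of $\mathcal V$ [20].

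Let $k$ be the least index with $H_1+\dots+H_k\ge1$, and put

$$
D=\frac1{H_k}+\sum_{j<k}\Big(1-\frac{H_j}{H_k}\Big)=k-1+\frac{1-\sum_{j<k}H_j}{H_k}. \tag{3}
$$

If there is no such index, put $D=d$. Xiao [21, Theorem 2.1] proved that $\Gamma_H([0,T])$ has Hausdorff dimension $D$ almost surely. In both cases $1\le D\le1/H_1$. When $k$ exists, (3) also gives $D\ge\max\{k-1,1/H_k\}$.

## 3 Methodology

Let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $\mathfrak D$ on a measurable space $\mathcal Z$. For a loss $\ell$, put $R_{\mathfrak D}(w)=\mathbb E\,\ell(w,z)$ and $R_S(w)=\frac1m\sum_i\ell(w,z_i)$. The empirical Rademacher complexity of $\mathcal V\subset\mathbb R^d$ is

$$
\mathfrak R_S(\mathcal V)=\frac1m\,\mathbb E_\varepsilon\sup_{w\in\mathcal V}\sum_{i=1}^m\varepsilon_i\,\ell(w,z_i),
$$

where the $\varepsilon_i$ are independent uniform signs. All functions are assumed jointly measurable.

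### 3.1 Problem Setup

The drift is an average over the examples, $\mu_S(w,t)=\frac1m\sum_i g(w,t,z_i)$. For instance, $g$ may be the gradient of $\ell$, or the clipped gradient of a surrogate loss multiplied by a schedule.

For a learning rate $\eta>0$ let $\underline t=\eta\lfloor t/\eta\rfloor$, and for $\eta=0$ let $\underline t=t$. We study

$$
w_t=w_0-\int_0^t\mu_S(w_{\underline u},\underline u)\,du+\sigma\Gamma_H(t),\qquad 0\le t\le T. \tag{4}
$$

Here $w_0$ is fixed, $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ has fixed positive entries, and $\Gamma_H$ is independent of $S$. The cases $\eta=0$ and $\eta>0$ are the stochastic differential equation and the recursion that [1, Theorem 1] relates to each other. We treat them together, so no discretization error appears. Probabilities are over both $S$ and $\Gamma_H$.

### 3.2 Upper Bound

We begin with the assumptions.

**Assumption 1.** The loss takes values in $[0,1]$ and is $L$-Lipschitz in $w$, where $L>0$.

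**Assumption 2.** There are constants $0<G\le B$ and $M\ge0$ such that $g$ is $M$-Lipschitz in $w$ and, for all arguments,

$$
\|g(w,t,z)\|\le B,\qquad \|g(w,t,z)-g(w,t,z')\|\le2G.
$$

These correspond to the conditions of [1] on the loss and the drift, the latter stated per example. One can always take $G=B$.

Put $\lambda=\infty$ if $H_d\le1/2$. Otherwise put $\lambda=4(M+LG)$, and assume $\eta\le1/(2\lambda)$. Define

$$
\kappa=\frac{G\sqrt T}{\nu},\qquad \nu^2=\min_j\,2\min\{H_j,1-H_j\}\,\sigma_j^2\,\theta_j^{2H_j-1},\qquad \theta_j=\begin{cases}T,&H_j\le1/2,\\ 1/\lambda,&H_j>1/2.\end{cases} \tag{5}
$$

The first lemma extracts a Brownian motion of strength $\nu$ from the fractional noise. When $H_j>1/2$ the noise is too weak at high frequencies, so the Brownian motion has to be filtered. Write

$$
(\mathcal KW)_t=\int_0^t\big(1-e^{-\lambda(t-u)}\big)\,dW_u .
$$

For $\lambda=\infty$ the exponential is read as zero, so that $\mathcal KW=W$.

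**Lemma 1.** On $[0,T]$, the process $\sigma\Gamma_H$ has the law of $\nu\mathcal KW+\Xi$, where $W$ is a standard Brownian motion in $\mathbb R^d$ and $\Xi$ is an independent continuous Gaussian process.

Next fix $2m$ examples $z_i^{\pm1}$ and a continuous path $\xi$ with $\xi_0=0$. For $s\in\{\pm1\}^m$, let $S_s=(z_i^{s_i})_{i\le m}$. Let $P_s$ be the law of the solution of (4) with sample $S_s$ and with $\sigma\Gamma_H$ replaced by $\nu\mathcal KW+\xi$. We write $\mathbb E_s$ for the uniform average over $s$. The second lemma says that, after a change of measure of controlled cost, the $2^m$ runs typically stay near a single path.

**Lemma 2.** Let Assumption 2 hold. On one probability space $(\Omega,Q)$ there are a continuous process $\bar w$ and, for each $s$, a continuous process $w^s$ and a probability density $Z_s$, such that $w^s$ has law $P_s$ under $Z_sQ$ and

$$
\mathbb E_s\mathbb E_Q Z_s^2\le e^{4\kappa^2/m}, \tag{6}
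$$

$$
\mathbb E_s\exp\big(4mL^2\|w^s-\bar w\|_\infty^2\big)\le1+2LGT\qquad Q\text{-a.s.} \tag{7}
$$

If $H_d\le1/2$, then $w^s=\bar w$ for all $s$.

We can now bound the gap by the complexity of the observed trajectory.

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix a nonempty set $I\subset[0,T]$ and $\tau\in(0,1)$, and let $w(I)=\{w_t:t\in I\}$. With probability at least $1-\tau$, for all $t\in I$,

$$
R_{\mathfrak D}(w_t)-R_S(w_t)\le2\mathfrak R_S(w(I))+\frac{14\kappa}{m}+10\sqrt{\frac{\log(1/\tau)}m}+5\sqrt{\frac{\log(1+2LGT)}m}. \tag{8}
$$

If $H_d\le1/2$, the right-hand side can be replaced by

$$
2\mathfrak R_S(w(I))+\frac{6\kappa}m+4\sqrt{\frac{\log(1/\tau)}m}. \tag{9}
$$

**Remark 1.** The theorem needs no convexity or dissipativity, and it has no factor $e^{MT}$. Since it is uniform in $t$, it applies to any data-dependent choice of checkpoint.

### 3.3 Estimation

The Rademacher term can be evaluated from one run. It can also be bounded in advance through the dimension $D$. Put

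$$
r=\frac{40}{H_1^{3/2}}\Big(\sum_{j=1}^d\sigma_j^2T^{2H_j}\Big)^{1/2},\qquad c=12(BT+r). \tag{10}
$$

The next lemma takes the place of Ahlfors regularity.

**Lemma 3.** Let Assumption 2 hold. With probability at least $1-\tau$, for all $\epsilon>0$,

$$
N_\epsilon\big(w([0,T])\big)\le\tau^{-1/2}\max\{1,c/(2\epsilon)\}^{2D}.
$$

Let $\mathcal H=\{(\ell(w_t,z_i))_{i\le m}:t\in[0,T]\}$ be the set of loss vectors along the run.

**Theorem 2.** Let Assumptions 1 and 2 hold. With probability at least $1-\tau$, for all $t\in[0,T]$,

$$
\begin{aligned}
R_{\mathfrak D}(w_t)-R_S(w_t)\le{}&\frac{12\operatorname{diam}(\mathcal H)}m\sqrt{2D(1+\beta)}+\frac{14\kappa}m\\
&+19\sqrt{\frac{\log(2/\tau)}m}+5\sqrt{\frac{\log(1+2LGT)}m},
\end{aligned}
$$

where $\beta=\log_+\big(cL\sqrt m/\operatorname{diam}(\mathcal H)\big)$ and $c$ is given by (10). The first term is read as zero if $\operatorname{diam}(\mathcal H)=0$. It never exceeds $12\sqrt{2D(1+\log_+(cL))/m}$.

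*Proof.* Write $\Delta=\operatorname{diam}(\mathcal H)\le\sqrt m$. If $\Delta=0$, the claim follows from Theorem 1. Otherwise, Dudley's chaining bound [24, Lemma 27.4] gives

$$
\mathfrak R_S(w([0,T]))\le\frac{12}m\int_0^{\Delta/2}\sqrt{\log N_y(\mathcal H)}\,dy .
$$

The map from weights to loss vectors is $L\sqrt m$-Lipschitz. By Lemma 3, with probability at least $1-\tau/2$, for all $y\le\Delta/2$,

$$
\log N_y(\mathcal H)\le2D\big(\beta+\log(\Delta/2y)\big)+\tfrac12\log(2/\tau).
$$

The average of $\log(\Delta/2y)$ over $(0,\Delta/2)$ is one. Hence Jensen's inequality gives

$$
2\mathfrak R_S(w([0,T]))\le\frac{12\Delta}m\sqrt{2D(1+\beta)}+9\sqrt{\frac{\log(2/\tau)}m}.
$$

Combine this with Theorem 1 at level $\tau/2$. The last claim holds because $y^2(1+\log_+(a/y))$ increases in $y$ for every $a>0$. ∎

**Remark 2.** Since $\sqrt{1+\beta}\le\beta^{1/2}+\beta^{-1/2}$, the first term is at most that of (1) when both use the value (10) of $c$.

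For the discrete recursion, Theorem 1 extends to a diffusion that depends on the weights. No continuity and no restriction on the learning rate are needed.

**Theorem 3.** Let $\ell$ take values in $[0,1]$, let $\eta>0$ and $T=K\eta$, and consider

$$
w_{n+1}=w_n-\eta\mu_S(w_n,n\eta)+\Sigma_n(w_n)\big(\Gamma_H((n+1)\eta)-\Gamma_H(n\eta)\big).
$$

Suppose that the maps $\Sigma_n$ do not depend on $S$, take values in the invertible matrices, and satisfy

$$
\big\|\Sigma_n(w)^{-1}\big(g(w,n\eta,z)-g(w,n\eta,z')\big)\big\|\le2G .
$$

Define $\nu$ and $\kappa$ by (5), taking all $\sigma_j=1/3$ and taking $\theta_j=\eta$ when $H_j>1/2$. With probability at least $1-\tau$, the gap of every iterate is at most (9), with $w(I)=\{w_0,\dots,w_K\}$.

### 3.4 Lower Bound

In this part $\eta=0$ and $w_0=0$. Fix all the parameters above. Let $\mathcal E$ be the least number such that

$$
\mathbb P\Big[\sup_{t\le T}\big(R_{\mathfrak D}(w_t)-R_S(w_t)\big)>\mathcal E\Big]\le\tau
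$$

for every $(\mathcal Z,\mathfrak D,\ell,g)$ satisfying Assumptions 1 and 2.

**Theorem 4.** There are universal constants $c_0,\tau_0>0$ such that the following hold for $\tau\le\tau_0$.

(a) For every $d$, $(H_j)$, $(\sigma_j)$ and $T$, there is $L_0$ such that $\mathcal E\ge c_0\min\{1,\sqrt{D\log L/m}\}$ for all $L\ge L_0$ and all $m$.

(b) Let $H_j=H$ and $\sigma_j=\sigma$ for all $j$, let $d\ge2m$, and let $L\nu\sqrt T\ge1$. If $H>1/2$, suppose also that $M\ge LG$ and $B\ge(1+MT)(G+320M\sigma T^H\sqrt m)$. Then, up to factors depending only on $H$,

$$
\mathcal E\asymp\min\Bigg\{1,\ \sqrt{\frac{\log(1+LBT+L\sigma T^H\sqrt d)+\log(1/\tau)}m}+\frac\kappa m\Bigg\},
$$

where

$$
\kappa\asymp\begin{cases}GT^{1-H}/\sigma,&H\le1/2,\\ G\sqrt T\,M^{H-1/2}/\sigma,&H>1/2.\end{cases}
$$

**Remark 3.** Part (a) shows that the factor $\sqrt D$ in Theorem 2 is necessary. Part (b) shows that the dimension does not determine the gap. In the isotropic case, raising $H$ above $1/2$ lowers $D$ but introduces the factor $M^{H-1/2}$. The logarithmic dependence on $d$ is also necessary.

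Finally, we justify restricting the bound to the actual run. Let $\mathcal W$ be the union of the trajectories of all training sets of size $m$, driven by the same noise path. The example adapts a construction of Feldman [22].

**Proposition 1.** Let $H_j=H$ for all $j$. For every $m$ there is a problem with finite $\mathcal Z$ for which the bound of Theorem 2 is $O_H(\sqrt{\log(2/\tau)/m})$, while

$$
\sup_{w\in\mathcal W}\big(R_{\mathfrak D}(w)-R_S(w)\big)\ge1/2
$$

with probability at least $3/4$.

Since $D\le1/H$, inequality (1) can hold on this union at a fixed confidence level only if $c$ is exponentially large in $m$.

## 4 Comparison with Existing Bounds

**Fractal bounds.** The bounds of [4], [5], [7] keep an unevaluated information term and apply below an unspecified scale. Theorem 2 has neither feature. The stability bounds of [9] apply to more general algorithms, but they hold in expectation and give the rate $m^{-1/3}$ when the stability parameter is of order $1/m$.

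**Langevin bounds.** Take $H=1/2$ and $g=\nabla\ell$, so that $\kappa=L\sqrt T/\sigma$. Mou et al. [11] obtain the order $\kappa/m$ for the expected gap at one fixed time. For the whole trajectory and Lipschitz losses, Dupuis et al. [6] obtain dependence terms of order $\kappa/\sqrt m$ and $\kappa^2/m$. These are small only when $L^2T/\sigma^2\ll m$. The term in (9) is small when $L^2T/\sigma^2\ll m^2$.

**Privacy bounds.** For $H_d\le1/2$, Lemma 1 and Girsanov's theorem show that the trajectory is Rényi differentially private. The general conversions from privacy to generalization in [12], [13] then lead to $\kappa/m$ multiplied by at least $\sqrt{\log(1/\tau)}$. Lemma 2 uses the fact that the drift is an average to remove this factor. It also covers $H_d>1/2$, with no dependence on $d$.

## 5 Conclusion

We obtained an explicit Hausdorff-dimension bound along the trajectory of optimization driven by FBM, and determined the worst-case gap up to constants in the regime of Theorem 4(b). The results concern the noise model, with a diffusion coefficient that does not depend on the training set. We have not evaluated them on trained networks. The lower bounds range over all drifts allowed by Assumption 2, so smaller bounds may hold when the drift is the gradient of the bounded loss itself. State-dependent diffusion in continuous time is left for future study.

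## Appendix

### Proof of Lemma 1

We treat each coordinate separately and drop the index $j$. A linear combination of values of $\Gamma$ is $\int f\,d\Gamma$ for a step function $f$ supported in $[0,T]$. The same combination of values of $\mathcal KW$ is $\int_0^T\tilde f\,dW$, where $\tilde f(u)=\int_u^\infty\lambda e^{-\lambda(t-u)}f(t)\,dt$, or $\tilde f=f$ if $\lambda=\infty$. By Plancherel's theorem, its variance is at most

$$
J(f)=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat f(\omega)|^2}{1+\omega^2/\lambda^2}\,d\omega\le\|f\|_2^2 .
$$

If $H>1/2$, then $|\omega/\lambda|^{2H-1}\le1+\omega^2/\lambda^2$. So (2) gives $\operatorname{Var}\int f\,d\Gamma\ge2(1-H)\lambda^{1-2H}J(f)$.

If $H\le1/2$, we need an explicit form of a classical inequality (compare [27]). Let $f$ equal $f_a$ on the $a$th interval of a partition of $[0,T]$, and let $C$ be the covariance matrix of the corresponding increments. Its off-diagonal entries are nonpositive, so

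$$
\sum_{a,b}C_{ab}f_af_b=\sum_af_a^2\sum_bC_{ab}-\frac12\sum_{a,b}C_{ab}(f_a-f_b)^2\ge\sum_af_a^2\sum_bC_{ab}.
$$

The $a$th row sum is the increment of $t\mapsto\mathbb E[\Gamma(t)\Gamma(T)]$ over the $a$th interval. This function has derivative $H(t^{2H-1}+(T-t)^{2H-1})\ge2HT^{2H-1}$. Therefore

$$
\operatorname{Var}\int f\,d\Gamma\ge2HT^{2H-1}\|f\|_2^2 . \tag{11}
$$

In both cases $\sigma^2\operatorname{Var}\int f\,d\Gamma\ge\nu^2J(f)$. Thus the covariance of $\sigma\Gamma$ minus that of $\nu\mathcal KW$ is positive semidefinite. Let $\Xi$ be an independent centered Gaussian process with this covariance. Its increments have variance at most $\sigma^2|t-u|^{2H}$, so it has a continuous version. ∎

### Proof of Lemma 2

Let $\mu_0$ be the average of $g$ over the $2m$ examples. Let $A(w,t)$ be the $d\times m$ matrix with columns $\big(g(w,t,z_i^{+1})-g(w,t,z_i^{-1})\big)/(2m)$. Then $\|A\|_F^2\le G^2/m$.

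For $p\in\mathbb R^m$ put $\mu_p=\mu_0+Ap$. For a sign vector $s$, this is the drift of the sample $S_s$. For a path $x$ we abbreviate $\mu_p[x]_u=\mu_p(x_{\underline u},\underline u)$, and likewise $A[x]_u$.

Write $(\mathcal Lf)_t=\int_0^te^{-\lambda(t-u)}f_u\,du$, which is zero if $\lambda=\infty$. The condition on $\eta$ and Young's convolution inequality give, for $f\ge0$,

$$
(\mathcal Lf)_{\underline t}\le2(\mathcal Lf)_t,\qquad\|\mathcal Lf\|_2\le\|f\|_2/\lambda. \tag{12}
$$

*Step 1: reference dynamics.* Let $V$ be a standard Brownian motion under $Q$, and solve

$$
x_t=w_0-\int_0^t\mu_{p_u}[x]_u\,du+\nu(\mathcal KV)_t+\xi_t,\qquad p_t=-\frac4\nu\int_0^tA[x]_u^\top\,dV_u . \tag{13}
$$

For $\eta>0$, the solution is constructed explicitly, one interval at a time. For $\eta=0$, the pair $(x-\nu\mathcal KV-\xi,\,p)$ solves an Itô equation whose adapted coefficients are locally Lipschitz and of linear growth, with deterministic constants. It therefore has a unique global solution. Neither $x$ nor $p$ depends on $s$.

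For $s\in\{\pm1\}^m\cup\{0\}$, define $w^s$ and $h^s$ by

$$
w^s=x+\nu\mathcal Lh^s,\qquad h^s_u=\big(\mu_{p_u}[x]_u-\mu_s[w^s]_u\big)/\nu . \tag{14}
$$

This is a pathwise integral equation with a Lipschitz right-hand side, so it has a unique adapted solution. Let $\bar w$ be the solution for $s=0$. If $\lambda=\infty$, all these processes equal $x$.

*Step 2: change of measure.* Put

$$
Z_s=\exp\Big(\int_0^T\langle h^s,dV\rangle-\tfrac12\|h^s\|_2^2\Big).
$$

We have $\nu\|h^s_t\|\le2B+G\|p_t\|/\sqrt m$, and $p$ is a martingale with deterministically bounded quadratic variation. Hence $\sup_t\mathbb E_Q\exp(\delta\|h^s_t\|^2)<\infty$ for some $\delta>0$. By Jensen's inequality, Novikov's condition holds on every interval of length at most $2\delta$. This implies $\mathbb E_QZ_s=1$ [23, Corollary 3.5.14].

By Girsanov's theorem, $W=V-\int_0^\cdot h^s\,du$ is a Brownian motion under $Z_sQ$. Substituting $\mathcal KV=\mathcal KW+\int_0^\cdot h^s\,du-\mathcal Lh^s$ into (13) and (14) gives

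$$
w^s_t=w_0-\int_0^t\mu_s[w^s]_u\,du+\nu(\mathcal KW)_t+\xi_t .
$$

Thus $w^s$ has law $P_s$ under $Z_sQ$.

*Step 3: proof of (6).* Split $h^s=\bar h+\rho$, where

$$
\bar h=-A[x](s-p)/\nu,\qquad\rho=\big(\mu_s[x]-\mu_s[w^s]\big)/\nu .
$$

By (14), $\|\rho_t\|\le M(\mathcal L\|h^s\|)_{\underline t}$. So (12) gives $\|\rho\|_2\le(2M/\lambda)\|h^s\|_2\le\frac12\|h^s\|_2$. Consequently,

$$
Z_s^2\le\exp\Big(2\int_0^T\langle\bar h,dV\rangle\Big)\exp\Big(2\int_0^T\langle\rho,dV\rangle-4\|\rho\|_2^2\Big). \tag{15}
$$

The square of the second factor is the stochastic exponential of $4\int\langle\rho,dV\rangle$, so its $Q$-mean is at most one. For the first factor, the definition of $p$ and Itô's formula give

$$
4\int_0^T\langle\bar h,dV\rangle=\int_0^T\langle s-p,dp\rangle=\langle s,p_T\rangle-\frac12\|p_T\|^2+\frac8{\nu^2}\int_0^T\|A[x]_u\|_F^2\,du .
$$

The last term is at most $8\kappa^2/m$. Since $p_T$ does not depend on $s$, we have $\mathbb E_se^{\langle s,p_T\rangle}\le e^{\|p_T\|^2/2}$ pointwise on $\Omega$. Hence the square of the first factor has $\mathbb E_s$-mean at most $e^{8\kappa^2/m}$. Applying the Cauchy–Schwarz inequality to (15) proves (6).

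*Step 4: proof of (7).* We may assume $\lambda<\infty$. Fix a point of $\Omega$ and put $X_u=\|A[\bar w]_us\|$. By (14),

$$
\|w^s_t-\bar w_t\|\le F_t:=\int_0^te^{-\lambda(t-u)}\big(M\|w^s_{\underline u}-\bar w_{\underline u}\|+X_u\big)\,du .
$$

Let $a=4LG$. By (12), $F'\le-(\lambda-2M)F+X\le-aF+X$ almost everywhere. Therefore $aF_t\le\int_0^tae^{-a(t-u)}X_u\,du$.

The function $\Psi(y)=e^{my^2/(4G^2)}-1$ is convex and increasing on $[0,\infty)$, and $\Psi(0)=0$. The kernel above has mass at most one, so Jensen's inequality gives

$$
\Psi\big(a\|w^s-\bar w\|_\infty\big)\le a\int_0^T\Psi(X_u)\,du . \tag{16}
$$

The matrix $A=A[\bar w]_u$ does not depend on $s$. Let $b=m/(4G^2)$ and let $\gamma$ be a standard Gaussian vector. Then

$$
\mathbb E_se^{b\|As\|^2}=\mathbb E_\gamma\mathbb E_se^{\sqrt{2b}\langle\gamma,As\rangle}\le\mathbb E_\gamma e^{b\|A^\top\gamma\|^2}\le(1-2b\|A\|_F^2)^{-1/2}\le\sqrt2 .
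$$

So the average of (16) over $s$ is at most $(\sqrt2-1)aT\le2LGT$. This is (7). ∎

### Proof of Theorem 1

For a continuous path $v$, define

$$
\Phi(v,S)=\sup_{t\in I}\big(R_{\mathfrak D}(v_t)-R_S(v_t)\big)-2\mathfrak R_S(v(I)).
$$

This function has three properties.

1. For fixed $v$, symmetrization gives $\mathbb E_S\Phi(v,S)\le0$ [24, Lemma 26.2].
2. It is $4L$-Lipschitz in $v$ for the supremum norm.
3. Replacing one example changes it by at most $2/m$.

For the third property, replace $\ell$ by $\ell-1/2$, which leaves $\mathfrak R_S$ unchanged. Deleting one summand then lowers $\mathfrak R_S$ by an amount in $[0,1/(2m)]$, by Jensen's inequality and boundedness. So a replacement changes $2\mathfrak R_S$ by at most $1/m$. It also changes the supremum by at most $1/m$.

Draw the $z_i^{\pm1}$ i.i.d. from $\mathfrak D$, draw $s$ uniformly, and run (4) on $S=S_s$ with the noise represented as in Lemma 1. Put $Y(v,s)=\Phi(v,S_s)-\Phi(v,S_{-s})$. The sample $S_{-s}$ is i.i.d. and independent of $(S,w)$. Thus property 1 and Jensen's inequality give

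$$
\mathbb Ee^{a\Phi(w,S)}\le\mathbb Ee^{aY(w,s)}\qquad(a>0).
$$

For fixed $v$, the function $Y(v,\cdot)$ is odd and has bounded differences $4/m$. McDiarmid's inequality [25], in exponential-moment form, gives

$$
\mathbb E_se^{bY(v,s)}\le e^{2b^2/m}\qquad(b\in\mathbb R). \tag{17}
$$

Condition on the $2m$ examples and on $\Xi=\xi$. By Lemma 2, the conditional mean of $e^{aY(w,s)}$ is

$$
\mathbb E_s\mathbb E_Q\big[Z_se^{aY(w^s,s)}\big]\le e^{2\kappa^2/m}\big(\mathbb E_Q\mathbb E_se^{2aY(w^s,s)}\big)^{1/2}. \tag{18}
$$

If $H_d\le1/2$, then $w^s=\bar w$, and (17) bounds (18) by $\exp(2\kappa^2/m+4a^2/m)$. By Markov's inequality with the best $a$, with probability at least $1-\tau$,

$$
\Phi(w,S)\le4\sqrt{\big(2\kappa^2/m+\log(1/\tau)\big)/m}.
$$

This proves (9).

In general, put $\delta_s=\|w^s-\bar w\|_\infty$. Property 2 gives $Y(w^s,s)\le Y(\bar w,s)+8L\delta_s$. Also $32aL\delta_s\le4mL^2\delta_s^2+64a^2/m$. Hence, by (17) and (7),

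$$
\mathbb E_se^{2aY(w^s,s)}\le\big(\mathbb E_se^{4aY(\bar w,s)}\big)^{1/2}\big(\mathbb E_se^{32aL\delta_s}\big)^{1/2}\le e^{48a^2/m}(1+2LGT)^{1/2}.
$$

Insert this into (18) and apply Markov's inequality as before. With probability at least $1-\tau$,

$$
\Phi(w,S)\le\sqrt{\frac{96}m\Big(\frac{2\kappa^2}m+\log\frac1\tau+\frac14\log(1+2LGT)\Big)},
$$

which implies (8). ∎

### Proof of Lemma 3

Rescale time to $[0,1]$. The $j$th noise coordinate becomes $\sigma_jT^{H_j}\Gamma_j$ for a scalar FBM $\Gamma_j$, and the drift has norm at most $BT$. Put

$$
U_j=\sup_{t\ne u}\frac{|\Gamma_j(t)-\Gamma_j(u)|}{|t-u|^{H_j/2}},\qquad U=\Big(\sum_j\sigma_j^2T^{2H_j}U_j^2\Big)^{1/2},\qquad q=\frac4{H_1}.
$$

Let $O_n$ be the largest absolute increment of $\Gamma_j$ over the $2^n$ dyadic intervals of length $2^{-n}$. Then $\|O_n\|_{L^q}\le2^{n/q}\sqrt q\,2^{-nH_j}$. If $2^{-l-1}<|t-u|\le2^{-l}$, dyadic chaining gives $|\Gamma_j(t)-\Gamma_j(u)|\le2\sum_{n\ge l}O_n$. Hence $U_j\le2\sqrt2\sum_{n\ge0}2^{nH_j/2}O_n$, and

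$$
\|U_j\|_{L^q}\le2\sqrt{2q}\sum_{n\ge0}2^{-nH_1/4}\le2\sqrt{2q}\cdot\frac7{H_1}\le\frac{40}{H_1^{3/2}} .
$$

Minkowski's inequality in $L^{q/2}$ now gives

$$
\|U\|_{L^q}\le r. \tag{19}
$$

Let $\Theta=BT+U$. The trajectory stays within distance $\Theta$ of $w_0$, so one ball suffices if $\epsilon\ge\Theta$. Otherwise put $\Lambda=2\Theta/\epsilon>1$. We claim that $N_\epsilon\le(3\Lambda)^{2D}$. If the index $k$ in (3) does not exist, then $D=d$, and the claim follows from the volume bound $(1+\Lambda)^d$.

If $k$ exists, divide $[0,1]$ into $\lceil\Lambda^{2/H_k}\rceil$ equal intervals. On each interval, split the displacement from the left endpoint into two parts. The drift and the noise coordinates $j\ge k$ contribute a vector of norm at most $\Theta/\Lambda=\epsilon/2$. The noise coordinates $j<k$ contribute a vector in the ellipsoid with semi-axes

$$
\Theta\Lambda^{-H_j/H_k}=(\epsilon/2)\Lambda^{1-H_j/H_k}\ge\epsilon/2 .
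$$

By comparison of volumes, this ellipsoid is covered by at most $3^{k-1}\prod_{j<k}\Lambda^{1-H_j/H_k}$ balls of radius $\epsilon/2$. By (3),

$$
N_\epsilon\le2\cdot3^{k-1}\Lambda^{D+1/H_k}\le(3\Lambda)^{2D}.
$$

Thus $N_\epsilon\le\max\{1,6\Theta/\epsilon\}^{2D}$ for every $\epsilon$. By (19) and Markov's inequality, $6\Theta\le(c/2)\tau^{-H_1/4}$ with probability at least $1-\tau$. Since $DH_1\le1$, the lemma follows. ∎

### Proof of Theorem 3

Let $f$ equal $f_n$ on $[n\eta,(n+1)\eta)$ for $0\le n<K$, and vanish elsewhere. For $|\omega|\le\pi/\eta$ we have $|\hat f(\omega)|\ge(2\eta/\pi)\big|\sum_nf_ne^{in\eta\omega}\big|$. When $H_j>1/2$, formula (2) and Parseval's identity therefore give

$$
\operatorname{Var}\int f\,d\Gamma_j\ge2(1-H_j)\Big(\frac\pi\eta\Big)^{1-2H_j}\frac4{\pi^2}\|f\|_2^2\ge\nu^2\|f\|_2^2,
$$

because $4/\pi^3\ge1/9$. When $H_j\le1/2$, the lower bound $\nu^2\|f\|_2^2$ follows from (11). So on the grid, $\Gamma_H$ has the law of $\nu W+\Xi$, with $\Xi$ independent of $W$.

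Now repeat Steps 1–3 of the proof of Lemma 2 with $\lambda=\infty$ and the following changes. On the $n$th interval put $\tilde A=\Sigma_n(x_n)^{-1}A(x_n,n\eta)$, so that $\|\tilde A\|_F^2\le G^2/m$. Let

$$
dp=-\frac4\nu\tilde A^\top dV,\qquad h^s=-\frac1\nu\tilde A(s-p),
$$

$$
x_{n+1}=x_n-\int_{n\eta}^{(n+1)\eta}\mu_{p_u}(x_n,n\eta)\,du+\Sigma_n(x_n)\,\big[\nu V+\xi\big]_{n\eta}^{(n+1)\eta}.
$$

These processes are defined explicitly, and $\nu\|h^s\|\le G\|s-p\|/\sqrt m$. Step 2 then shows that under $Z_sQ$ the sequence $(x_n)$ follows the given recursion, with sample $S_s$ and noise $\nu W+\xi$. Step 3 applies with $\rho=0$ and gives (6). The derivation of (9) from (6) used only that the loss lies in $[0,1]$, so it applies unchanged. ∎

### Proof of Theorem 4

*Step 1: paths that visit many cells.* Let $C_0,C_1,\dots$ be disjoint open sets. The *core* of $C_n$ is the set of its points at distance at least $1/(2L)$ from its complement. Let an example $z=(z^{(n)})_n$ be a sequence of independent uniform signs, and put

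$$
\ell(w,z)=\frac12-\sum_nz^{(n)}\min\Big\{\frac12,\,L\operatorname{dist}(w,C_n^c)\Big\}.
$$

This loss satisfies Assumption 1, and $R_{\mathfrak D}\equiv1/2$. On the core of $C_n$ the gap is $\frac1{2m}\sum_iz_i^{(n)}$, and these gaps are independent across $n$.

Montgomery-Smith's theorem [26], applied to equal coefficients, gives a universal $C\ge1$ such that

$$
\mathbb P\Big[\frac1m\sum_i\varepsilon_i\ge C^{-1}\min\{1,y/\sqrt m\}\Big]\ge C^{-1}e^{-Cy^2}\qquad(y>0).
$$

Let $\tau_0=(16C)^{-2}$. For an integer $N\ge1$, choose $y$ so that the right-hand side is $16\tau/N$. Then $y^2\ge\log(N/\tau)/(2C)$. Among $N$ independent such events, at least one occurs with probability at least $1-e^{-16\tau}\ge8\tau$.

Suppose that the path is independent of $S$ and meets at least $N$ cores with probability at least $1/4$. It follows that, for a universal $c_1>0$,

$$
\mathcal E\ge c_1\min\big\{1,\sqrt{\log(N/\tau)/m}\big\}. \tag{20}
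$$

*Step 2: part (a).* Take $g=0$ and $N=\lceil L^{D/2}\rceil$. The path has lower box-counting dimension at least $D$ almost surely. So for $L\ge L_0$, with probability at least $1/2$, it contains $2N$ points whose mutual distances in the maximum norm exceed $4d/L$.

Take as cells the open cubes of a uniformly shifted grid of side $4d/L$. Each of the $2N$ points misses the cores with probability at most $1/4$. By Markov's inequality, at least $N$ of them lie in cores with probability at least $1/2$, and these cores are distinct. By Fubini's theorem, some deterministic shift satisfies the hypothesis of (20). This proves (a).

*Step 3: the square-root term in (b).* The upper bound in (b) follows from Theorem 2, since $D\le1/H$ and $G\le B$. The order of $\kappa$ is read from (5).

For the lower bound, take $g=-Be_1$ and the shells $C_n=\{w:|L\|w\|-n|<1/2\}$. By continuity, the path meets at least $1+\lfloor L\|w_T\|\rfloor$ cores. The sign of the first coordinate of $\Gamma_H(T)$ is independent of $\|\Gamma_H(T)\|$, and the median of $\chi^2_d$ is at least $d/3$. Hence, with probability at least $1/4$,

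$$
\|w_T\|^2\ge B^2T^2+\sigma^2T^{2H}d/3\ge\big(BT+\sigma T^H\sqrt d\big)^2/4 .
$$

So (20) holds for some $N\ge(1+LBT+L\sigma T^H\sqrt d)/3$. This gives the square-root term. In particular, $\mathcal E\ge c_1/\sqrt m$.

*Step 4: the term $\kappa/m$ in (b).* Identify the first $2m$ coordinates with $\mathbb C^m$, and let $z$ be uniform on $\{\pm e_1,\dots,\pm e_m\}\subset\mathbb C^m$. Write $\sum_iz_i=(n_1,\dots,n_m)$.

If $H\le1/2$, put $\omega=0$ and $g=-Gz$. If $H>1/2$, put $\omega=M$ and

$$
g(w,t,z)=-\mathrm i\omega\,\Pi(w)-Ge^{\mathrm i\omega t}z,
$$

where $\Pi$ projects onto the ball of radius $(B-G)/M$ in $\mathbb C^m$. Assumption 2 holds in both cases. The rotation stores the sample at a frequency where the noise is weak.

First remove the truncation from $\Pi$. Then the $\mathbb C^m$-component of $w_t$ is $e^{\mathrm i\omega t}v_t$, where

$$
v_t=\frac{Gt}m\sum_iz_i+\sigma\int_0^te^{-\mathrm i\omega u}\,d\Gamma_H(u).
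$$

Suppose $H>1/2$. Apply (19) to the first $2m$ coordinates, for which $r\le160\sigma T^H\sqrt m$ and $q\ge4$. Integration by parts shows that, with probability at least $15/16$,

$$
\|v\|_\infty\le GT+320(1+MT)\sigma T^H\sqrt m\le(B-G)/M .
$$

On this event the truncation is inactive, and the two solutions coincide.

The real parts of the noise coordinates of $v_T$ are independent centered Gaussians. If $H\le1/2$, their variance is $\sigma^2T^{2H}$. If $H>1/2$, it is

$$
2H(2H-1)\sigma^2\int_0^T\!\!\int_0^t\cos(Mu)\,u^{2H-2}\,du\,dt\le\pi\sigma^2TM^{1-2H}.
$$

Indeed, $u^{2H-2}$ is decreasing, so the part of the inner integral beyond $\pi/(2M)$ is nonpositive. Since $\lambda\le8M$ when $H>1/2$, in both cases the variance is at most

$$
b^2:=4\pi\nu^2T/\min\{H,1-H\}.
$$

Let $\psi$ be truncation to $[-1,1]$, and define

$$
\ell(w,z)=\tfrac12-\tfrac12\psi\big(\operatorname{Re}\langle e^{-\mathrm i\omega T}w,z\rangle/b\big).
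$$

This loss satisfies Assumption 1 because $L\nu\sqrt T\ge1$, and $R_{\mathfrak D}\equiv1/2$. For the untruncated dynamics, the gap at time $T$ is

$$
X=\frac1{2m}\sum_{j=1}^mn_j\,\psi(\alpha n_j+\zeta_j),\qquad\alpha=\frac{GT}{mb}\asymp\frac\kappa m .
$$

Here the $\zeta_j$ are i.i.d. centered Gaussians of variance at most one, independent of $S$.

The function $y\mapsto\mathbb E\psi(y+\zeta_1)$ is odd and increasing. On $[0,1]$ its derivative is at least $\mathbb P[-1<\zeta_1<0]\ge1/3$. Let $N_1$ be the number of coordinates hit by exactly one example. Then

$$
\mathbb E[X\mid S]\ge\frac{N_1}{6m}\min\{1,\alpha\}.
$$

Since $\mathbb EN_1\ge m/e$ and $N_1\le m$, we have $N_1\ge m/6$ with probability at least $1/5$. Moreover,

$$
\mathbb E\operatorname{Var}(X\mid S)\le\frac{\mathbb E\sum_jn_j^2}{4m^2}=\frac1{4m}.
$$

By Chebyshev's inequality, $X\ge\mathbb E[X\mid S]-2/\sqrt m$ with probability at least $15/16$.

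These two events and the event that the truncation is inactive hold together with probability at least $1/5-2/16>\tau$. Therefore

$$
\mathcal E\ge\min\{1,\alpha\}/36-2/\sqrt m .
$$

Combined with $\mathcal E\ge c_1/\sqrt m$, this gives $(1+2/c_1)\mathcal E\ge\min\{1,\alpha\}/36$. Together with Step 3, it proves (b). ∎

### Proof of Proposition 1

Take $d=2m$, $T=1$ and $\sigma_j=1/(32\sqrt d)$. By comparison of volumes, the unit ball contains $N=4^m$ points $u_1,\dots,u_N$ at mutual distance at least $1/2$. Let $z=(j,b)$ be uniform on $\{1,\dots,N\}\times\{0,1\}^N$, and put

$$
g(w,t,z)=-u_j,\qquad\ell(w,z)=\sum_{n=1}^Nb_n\min\big\{1,(2-8\|w-u_n\|)_+\big\}.
$$

At each $w$ at most one summand is nonzero. The assumptions hold with $L=8$, $B=G=1$ and $M=0$. Here $c=O_H(1)$ and $\kappa=O_H(\sqrt m)$, which gives the first claim.

With probability at least $1-(1-2^{-m})^{4^m}\ge1-e^{-2}$, there is an index $n$ such that $b_n=0$ in every example of $S$. By Markov's inequality, $\|\sigma\Gamma_H(1)\|\le1/8$ with probability at least $15/16$. Both events hold together with probability at least $3/4$.

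A training set whose examples all have $j=n$ produces the point $u_n+\sigma\Gamma_H(1)\in\mathcal W$. On the two events above, this point has $R_{\mathfrak D}=1/2$ and $R_S=0$. ∎
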